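# Multi-Source Matrix Completion with Sparse Arrays: A Beampattern Guarantee of Optimal Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sources a sparse array can interpolate from one noisy snapshot when only its side lobe level is known. Consider any array on a grid of $N$ half-wavelength positions, and let $\mu$ be the largest value of its normalized beampattern at the nulls of the filled array. We prove that if $K\le c/\mu$, a logarithmic number of convex programs interpolates every scene of $K$ sources over the central part of the aperture. The root-mean-square error is at most a constant times that of the noise. Angles and complex amplitudes are arbitrary, and no separation, incoherence or randomness is assumed. No estimator has such a guarantee beyond order $1/\mu$, and standard nuclear norm completion can already fail at order $\mu^{-1/2}\log N$. For separated sources, we deduce an angular error of optimal order. The constant $c$ that we obtain is very small, so the result is a scaling law.

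## 1. Introduction

Array interpolation fills the holes of a sparse array by completing a low-rank Hankel or Toeplitz matrix [2, 3]. Rajamäki, Hücümenoğlu, Sarangi and Pal [1] showed that the physical beampattern controls the worst-case angular error of this operation. Their analysis covers one positive source and exact rank minimization. They left the case of $K>1$ sources open, and identified the smallest singular value of a steering matrix with $2K$ columns as an obstacle.

For sources on the DFT grid, the answer is classical. The side lobe level $\mu$ is the coherence of the steering matrix, and $\ell_1$ minimization recovers any $K<(1+1/\mu)/2$ sources [4]. Off the grid, many sources may share a main lobe, and the coherence equals one.

The available off-grid theory makes other assumptions. Atomic norm and Hankel nuclear norm minimization have guarantees for random arrays under separation or incoherence [5, 6]. Recent results without separation use complete data [7], Gaussian measurements [8], or samples chosen by the algorithm [9].

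For general matrices, deterministic completion has been studied through the spectral gap of the sampling pattern. The error bound of [10] does not vanish with the noise, and the exact recovery theorem of [11] requires strong incoherence. Kelner et al. [12] complete most rows and columns of an arbitrary low-rank matrix, but from random entries. None of these results certifies a given sparse array for all scenes.

This paper shows that the on-grid scaling $K\asymp1/\mu$ holds off the grid, with no logarithmic loss and with bounded noise amplification. We first treat rank minimization and bound the singular values considered in [1] (Proposition 2). We then give an algorithm that attains the same scaling by convex steps (Theorem 2). It rests on a general result: a spectral gap alone suffices to complete most rows and columns of any low-rank matrix (Theorem 1). Finally, we bound the angular error (Theorem 3) and show that the scaling is optimal (Proposition 3).

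Several ingredients have precedents. Lemma 1 is a form of the mixing argument in [10, 11]. Matrix scaling was used to prove rank bounds in [13], and reweighting a few rows to reduce leverage scores appears in [14]. The log-determinant is a familiar surrogate for rank [15]. The closest algorithm is that of [12], which repeatedly fits a residual and discards troublesome rows. Here rows are only attenuated and may regain their weight later. A potential function then bounds the fraction of lost rows independently of the number of iterations.

*Notation:* We write $\mathbb U_N=\{0,\dots,N-1\}$ and $j=\sqrt{-1}$. For a matrix, $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the spectral, Frobenius and nuclear norms, and $\sigma_k$ is the $k$th largest singular value. Symmetric means $A=A^\top$, also for complex $A$. The matrix $A_{\mathbb S}$ keeps the rows in $\mathbb S$ and sets the others to zero, and $A_{\mathbb S,\mathbb S}$ does the same for rows and columns. For a positive vector $w$, we put
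$$A^{w}=\operatorname{diag}(w)\,A\operatorname{diag}(w).$$
The letters $c,C,C_1$ denote positive absolute constants.

## 2. Signal model

An array of $P$ sensors occupies positions $\mathbb D\subsetneq\mathbb U_N$, in units of half a wavelength. It observes
$$y=x_{\mathbb D}+\nu,\qquad x_n=\sum_{k=1}^K\alpha_ke^{j\pi n\omega_k},\qquad \|\nu\|_2\le\epsilon, \tag{1}$$
where $\omega_k=\sin\theta_k$ and $\alpha_k\in\mathbb C$. We assume that $K$ and $\epsilon>0$ are known. For interpolation, upper bounds on them suffice.

As in [1], let $H_{\mathbb D}(\omega)=\sum_{d\in\mathbb D}e^{j\pi d\omega}$. Define the *side lobe level*
$$\mu=\max_{1\le k\le N-1}\frac1P\left|H_{\mathbb D}(2k/N)\right|. \tag{2}$$
The points $2k/N$ are the nulls of the uniform linear array (ULA) $\mathbb U_N$. A small $\mu$ thus presupposes a main lobe about as narrow as that of the ULA. Wider main lobes are treated in Remark 1. Parseval's identity gives $\mu^2\ge (N-P)/(P(N-1))$, so $\mu\ge1/N$.

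Let $L=\lceil N/2\rceil$ and $\mathcal H(x)=(x_{i+l})_{i,l\in\mathbb U_L}$. This matrix is symmetric and has rank at most $K$. The entry $x_n$ occurs in it $t_n=\min(n+1,2L-1-n)$ times.

For a symmetric matrix $M$ with nonnegative entries, define
$$\|A\|_M^2=\sum_{i,l}M_{il}|A_{il}|^2,\qquad g=\|M-\mathbf 1\mathbf 1^\top\|_2 .$$
The *mask of the array* has $M_{il}=N/P$ if $i+l\in\mathbb D$, and $M_{il}=0$ otherwise. For this mask,
$$\|\mathcal H(h)\|_M^2\le \frac{NL}{P}\|h_{\mathbb D}\|_2^2\qquad\text{for all }h\in\mathbb C^N. \tag{3}$$

**Proposition 1 (Spectral gap).** *The mask of the array satisfies $g\le\mu N\le2\mu L$.*

*Proof.* Let $f_k=(e^{-j2\pi ki/N})_{i\in\mathbb U_L}$. Fourier inversion gives
$$M-\mathbf 1\mathbf 1^\top=\sum_{k=1}^{N-1}\frac{H_{\mathbb D}(2k/N)}{P}f_kf_k^\top .$$
The matrix with columns $f_k$ has spectral norm at most $\sqrt N$. ∎

## 3. Beampattern and error of rank minimization

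For factorizations $A_{il}=u_i^\top v_l$, define
$$\|A\|_\sharp=\inf\Big(\sum_i\|u_i\|_2^4\Big)^{1/4}\Big(\sum_l\|v_l\|_2^4\Big)^{1/4}.$$
Balancing the two factors shows that
$$\|A\|_\sharp=\min\left\{\frac{\|\operatorname{diag}U\|_2+\|\operatorname{diag}V\|_2}{2}:\begin{bmatrix}U&A\\A^{\mathsf H}&V\end{bmatrix}\succeq0\right\}.$$
Hence $\|\cdot\|_\sharp$ is a norm with a semidefinite representation. For diagonal $D_1,D_2$, it obeys $\|D_1AD_2\|_\sharp\le\|D_1\|_2\|D_2\|_2\|A\|_\sharp$.

**Lemma 1 (Mixing).** *Every $L\times L$ matrix $A$ satisfies*
$$\big|\|A\|_M^2-\|A\|_F^2\big|\le g\|A\|_\sharp^2. \tag{4}$$
*If $A$ is symmetric, has rank at most $r$, and has squared row norms at most $\beta$, then $\|A\|_\sharp^2\le r\beta$.*

*Proof.* Let $E=M-\mathbf 1\mathbf 1^\top$. The difference in (4) equals
$$\sum_{p,q}\sum_{i,l}E_{il}\,(u_{ip}\bar u_{iq})(v_{lp}\bar v_{lq}).$$
Bound each inner sum using $\|E\|_2$, and apply Cauchy–Schwarz over $(p,q)$. The result is $g(\sum_i\|u_i\|_2^4)^{1/2}(\sum_l\|v_l\|_2^4)^{1/2}$.

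For the second claim, split the compact SVD $A=U\Sigma V^{\mathsf H}$ evenly between the two factors. Then
$$\|u_i\|_2^4=\Big(\sum_k\sigma_k|U_{ik}|^2\Big)^2\le\Big(\sum_k\sigma_k^2|U_{ik}|^2\Big)\sum_k|U_{ik}|^2\le\beta\sum_k|U_{ik}|^2 .$$
The sum over $i$ is at most $r\beta$, and the same holds for the $v_l$. ∎

Clustered sources can concentrate the energy of $\mathcal H(x)$ in a few rows. The next lemma attenuates such rows and counts them.

**Lemma 2 (Scaling).** *Let $A$ be symmetric with rank at most $r$, and let $\beta>0$. There is $a\in(0,1]^L$ such that all squared row norms of $A^a$ are at most $\beta$, and $\mathbb S=\{i:a_i<1\}$ satisfies*
$$\beta|\mathbb S|\le\|A^a\|_F^2\le\|A\|_M^2+gr\beta. \tag{5}$$

*Proof.* Minimize $\|A^a\|_F^2-4\beta\sum_i\log a_i$ over $(0,1]^L$. A minimizer exists because the objective diverges when any $a_i\to0$.

The derivative with respect to $\log a_i$ is four times the squared norm of row $i$ of $A^a$, minus $4\beta$. At a minimizer it is nonpositive, and it vanishes when $a_i<1$. This proves the row bound and the first inequality. The second follows from Lemma 1 and $\|A^a\|_M\le\|A\|_M$. ∎

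**Proposition 2 (Comparison with the ULA).** *If $\operatorname{rank}\mathcal H(h)\le r$, where $r\ge1$, then*
$$\sum_n(t_n-4\mu Nr)_+|h_n|^2\le\frac{2NL}{P}\|h_{\mathbb D}\|_2^2. \tag{6}$$

*Proof.* Take any $s>(NL/P)\|h_{\mathbb D}\|_2^2$, and apply Lemma 2 to $\mathcal H(h)$ with $\beta=s/(\mu Nr)$. By (3) and Proposition 1, $\|\mathcal H(h)^a\|_F^2\le2s$ and $|\mathbb S|\le2\mu Nr$. The scaling leaves at least $t_n-2|\mathbb S|$ copies of $h_n$ unchanged. Hence the left side of (6) is at most $2s$. Let $s$ decrease to its lower limit. ∎

Suppose that $\mu K\le1/64$, and let $\mathbb M=\{n:t_n\ge L/2\}$ be the middle half of the aperture. By (6), the steering matrix $A$ of *any* $2K$ directions satisfies
$$\frac1PA_{\mathbb D}^{\mathsf H}A_{\mathbb D}\succeq\frac1{8N}A_{\mathbb M}^{\mathsf H}A_{\mathbb M}.$$
Every normalized singular value of the sparse array is therefore at least a constant times that of a filled array of half the aperture.

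Likewise, let $\hat x$ minimize $\operatorname{rank}\mathcal H(\hat x)$ subject to $\|\hat x_{\mathbb D}-y\|_2\le\epsilon$. Applying (6) to $\hat x-x$ gives $\|(\hat x-x)_{\mathbb M}\|_2^2/N\le32\epsilon^2/P$. It remains to obtain such an estimate without solving a rank minimization problem.

## 4. Completion by convex programs

### 4.1 The algorithm

The input is a mask $M$, a symmetric data matrix $Y$, a rank bound $K$, a noise bound $\eta>0$, and a parameter $\kappa\in(0,1/10]$. Only entries of $Y$ on the support of $M$ are used. Set
$$\delta=\frac1{100},\qquad\lambda=\frac{100K}{\kappa L},\qquad\beta=\frac{10\lambda}{\delta^2},\qquad\bar w^2=\frac{\delta\sqrt K}{\eta}.$$
Let $\mathcal Z$ be the compact convex set of symmetric matrices with $\|Z\|_\sharp^2\le3K\beta$ and all squared row norms at most $\beta$. With $f(A)=\log\det(I+AA^{\mathsf H})$, define the nonnegative potential
$$\Phi(B,w)=f(B^w)+\|(Y-B)^w\|_M^2+4\lambda\sum_i\log\frac{\bar w}{w_i},\qquad 0<w_i\le\bar w .$$

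Start from $B=0$ and $w_i^2=\bar w^2\eta/(\eta+\|Y\|_M)$. While more than $\kappa L$ indices have $w_i\le\bar w/2$, perform the following steps.

1. **Reweight.** Replace $w$ by a minimizer of $\Phi(B,w')$ over $0<w'_i\le\min(2w_i,\bar w)$.
2. **Truncate.** Let $R$ consist of the $2K$ leading terms of a symmetric SVD (Takagi factorization) $B^w=U\Sigma U^\top$.
3. **Fit.** Let $Z$ minimize $\|Y^w-R-Z\|_M$ over $\mathcal Z$, and define the new $B$ by $B^w=R+Z$.

The output is $B$. Step 3 is a semidefinite program. Step 1 is a smooth convex program in $\log w$, because the Cauchy–Binet formula writes $\det(I+B^w(B^w)^{\mathsf H})$ as a sum of monomials in $w$ with nonnegative coefficients. Its minimum is attained, as in Lemma 2. We take these subproblems to be solved exactly.

### 4.2 Analysis

Define the ridge leverage scores and the effective rank by
$$\ell_i(A)=[AA^{\mathsf H}(I+AA^{\mathsf H})^{-1}]_{ii},\qquad d(A)=\sum_i\ell_i(A)=\sum_k\frac{\sigma_k^2}{1+\sigma_k^2}.$$
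By the Eckart–Young theorem,
$$d(A_1+A_2)\le\operatorname{rank}A_1+\|A_2\|_F^2. \tag{7}$$

**Lemma 3 (Deletion).** *If $A$ is symmetric, then $d(A)\le d(A_{\mathbb S^c,\mathbb S^c})+2\sum_{i\in\mathbb S}\ell_i(A)$ for every index set $\mathbb S$.*

*Proof.* Put $A_1=A_{\mathbb S^c}$, $Q=I+A^{\mathsf H}A$ and $Q_1=I+A_1^{\mathsf H}A_1$. Since $I\preceq Q_1\preceq Q$,
$$d(A)-d(A_1)=\operatorname{tr}(Q_1^{-1}-Q^{-1})\le\operatorname{tr}\big(Q_1(Q_1^{-1}-Q^{-1})\big)=\operatorname{tr}\big((Q-Q_1)Q^{-1}\big)=\sum_{i\in\mathbb S}\ell_i(A).$$
The column scores of $A_1$ are the diagonal entries of $I-Q_1^{-1}\preceq I-Q^{-1}$. By symmetry of $A$, they are at most $\ell_i(A)$. Apply the same inequality to the columns of $A_1$. ∎

**Theorem 1.** *Suppose that $gK\le10^{-13}\kappa L$. Let $X$ be any symmetric matrix of rank at most $K$ with $\|Y-X\|_M\le\eta$. The algorithm stops after at most $1+5\kappa^{-1}\log(1+\|Y\|_M/\eta)$ iterations. There is then a set $\mathbb G$ of at least $(1-1.01\kappa)L$ indices such that*
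$$\|(B-X)_{\mathbb G,\mathbb G}\|_F\le68\eta .$$

*Proof.* The hypotheses and the choice of parameters give
$$g\beta\le\delta^2/100,\qquad\|(Y-X)^w\|_M\le\delta\sqrt K\quad\text{whenever all }w_i\le\bar w. \tag{8}$$
We show that the following properties hold initially and after every iteration.

- **(I1)** $B^w=R+Z$, where $R$ is symmetric of rank at most $2K$, $Z\in\mathcal Z$, and $\|Z\|_F^2\le12K$.
- **(I2)** $\|(Y-B)^w\|_M\le8\delta\sqrt K$.
- **(I3)** Some set $\mathbb S$ with $\lambda|\mathbb S|\le\delta^2K$ satisfies $\|((B-X)^w)_{\mathbb S^c,\mathbb S^c}\|_F\le17\delta\sqrt K$.

The size condition in (I3) is equivalent to $\beta|\mathbb S|\le10K$. The algorithm never needs to know $\mathbb S$.

*Initialization.* Take $R=Z=0$. Both $\|Y^w\|_M$ and $\|X^w\|_M$ are at most $\delta\sqrt K$, which gives (I1) and (I2). Apply Lemma 2 to $X^w$. The right side of (5) is at most $2\delta^2K$, which gives (I3).

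Now assume (I1)–(I3), and let $w'$ be the result of Step 1.

*Reweighting bounds the effective rank.* Put $A=B^{w'}$, and let $e_i$ be the contribution of row $i$ to $\|(Y-B)^{w'}\|_M^2$. By symmetry, the derivative of $\Phi$ with respect to $\log w'_i$ is $4(\ell_i(A)+e_i-\lambda)$. Decreasing a weight is always feasible, so
$$\ell_i(A)+e_i\le\lambda\qquad\text{for all }i. \tag{9}$$
Each product $w_iw_l$ has grown by a factor of at most four. Consequently,
$$\|(Y-B)^{w'}\|_M\le32\delta\sqrt K,\qquad\|(A-X^{w'})_{\mathbb S^c,\mathbb S^c}\|_F\le68\delta\sqrt K. \tag{10}$$
Moreover, $A=R_0+Z_0$, where $R_0$ is symmetric of rank at most $2K$, $\|Z_0\|_\sharp\le4\sqrt{3K\beta}$, and the rows of $Z_0$ have norm at most $4\sqrt\beta$. Lemma 3, (7), (9) and (10) yield
$$d(A)\le K+(68\delta)^2K+2\delta^2K\le\tfrac32K. \tag{11}$$

*The truncated part is spread out.* Let $R'$ be the result of Step 2, and put $T=A-R'$. By (11), every discarded singular value has $\sigma^2/(1+\sigma^2)\le3/4$, that is, $1+\sigma^2\le4$. Therefore
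$$TT^{\mathsf H}\preceq4AA^{\mathsf H}(I+AA^{\mathsf H})^{-1}.$$
It follows that $\|T\|_F^2\le6K$ and that each squared row norm of $T$ is at most $4\lambda$.

The symmetric matrix $T-Z_0=R_0-R'$ has rank at most $4K$. Its rows have norm at most $2\sqrt\lambda+4\sqrt\beta\le6\sqrt\beta$. Lemma 1 gives
$$\|T\|_\sharp\le(12+4\sqrt3)\sqrt{K\beta}\le19\sqrt{K\beta}.$$
By (4) and (8), for every index set $\mathbb S'$,
$$\|T\|_M^2\le6K+3.61\delta^2K,\qquad\|T_{\mathbb S'}\|_M^2\le4\lambda|\mathbb S'|+3.61\delta^2K. \tag{12}$$

*The fit restores the three properties.* The ideal correction is
$$F=X^{w'}-R'=T+(Y-B)^{w'}-(Y-X)^{w'}. \tag{13}$$
It is symmetric and has rank at most $3K$. By (8), (10) and (12), $\|F\|_M\le3\sqrt K$. Lemmas 1 and 2 provide $a$ and $\mathbb S'=\{i:a_i<1\}$ with
$$F^a\in\mathcal Z,\qquad\beta|\mathbb S'|\le\|F^a\|_F^2\le10K.$$
In particular, $\lambda|\mathbb S'|\le\delta^2K$.

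The matrix $F-F^a$ vanishes on $\mathbb S'^c\times\mathbb S'^c$, and its entries are no larger in modulus than those of $F$. Restrict the three terms in (13) to the rows in $\mathbb S'$, and bound them by (12), (9) and (8), respectively. This gives
$$\|F-F^a\|_M\le\sqrt2\,\|F_{\mathbb S'}\|_M\le\sqrt2\,(\sqrt{7.61}+1+1)\,\delta\sqrt K\le7\delta\sqrt K.$$
Thus $F^a$ is feasible in Step 3, with objective value at most $8\delta\sqrt K$. The minimizer $Z'$ does at least as well, which proves (I2).

The triangle inequality now gives $\|Z'-F^a\|_M\le16\delta\sqrt K$. Both matrices belong to $\mathcal Z$, so (4) implies
$$\|Z'-F^a\|_F^2\le256\delta^2K+12g\beta K\le(17\delta)^2K.$$
Hence $\|Z'\|_F^2\le(\sqrt{10}+17\delta)^2K\le12K$, which proves (I1). The new weighted error is $Z'-F$, and it agrees with $Z'-F^a$ on $\mathbb S'^c\times\mathbb S'^c$. This proves (I3).

*The potential decreases.* Compare $w'$ with the feasible choice $w_i^+=\min(2w_i,\bar w)$. Each singular value of $B^{w^+}$ is at most four times the corresponding one of $B^w$. By (I1) and (7),
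$$f(B^{w^+})-f(B^w)\le\sum_k\log\frac{1+16\sigma_k^2}{1+\sigma_k^2}\le15\,d(B^w)\le210K.$$
The residual term at $w^+$ is at most $(32\delta)^2K$. More than $\kappa L$ weights double, so the last term of $\Phi$ decreases by at least $4\lambda\kappa L\log2\ge277K$. Step 1 does at least as well as $w^+$.

Truncation does not increase $f$. To account for the addition of $Z'$, use Mirsky's inequality
$$\sum_k\big(\sigma_k(R'+Z')-\sigma_k(R')\big)^2\le\|Z'\|_F^2.$$
The function $\log(1+\sigma^2)$ is 1-Lipschitz and at most $\sigma^2$. Using the first fact for $k\le2K$ and the second for $k>2K$, we get
$$f(R'+Z')-f(R')\le\sqrt{2K}\,\|Z'\|_F+\|Z'\|_F^2\le17K.$$
The final residual term is at most $(8\delta)^2K$. Altogether, each iteration decreases $\Phi$ by at least $49K$.

Initially, $\Phi\le\delta^2K+200\kappa^{-1}K\log(1+\|Y\|_M/\eta)$. Since $\Phi\ge0$, the bound on the number of iterations follows.

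*Termination.* Let $\mathbb G=\{i\notin\mathbb S:w_i>\bar w/2\}$. Its complement has at most $\kappa L+\delta^2K/\lambda\le1.01\kappa L$ elements. By (I3),
$$\|(B-X)_{\mathbb G,\mathbb G}\|_F\le\frac4{\bar w^2}\cdot17\delta\sqrt K=68\eta .\qquad∎$$

Symmetry is not a real restriction. For a general square matrix $X$, apply the theorem to $\left[\begin{smallmatrix}0&X\\X^\top&0\end{smallmatrix}\right]$ and give mask value one to the known zero blocks. This doubles the rank and leaves $g$ unchanged.

### 4.3 Array interpolation

The set $\mathbb G$ is unknown, but the repetitions in a Hankel matrix make it unnecessary to find it. Run the algorithm with the mask of the array, with $Y_{il}=y_{i+l}$ for $i+l\in\mathbb D$, and with $\eta=\sqrt{NL/P}\,\epsilon$. Define the real and imaginary parts of $\hat x_n$ as medians of the real and imaginary parts of $\{B_{il}:i+l=n\}$.

We evaluate the error on the virtual ULA
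$$\mathbb V=\{n:t_n\ge5\kappa L\}.$$
It omits at most $10\kappa L+1\approx5\kappa N$ positions, all at the ends of the aperture.

**Theorem 2.** *Let $0<\kappa\le1/10$, and suppose that*
$$\mu K\le5\cdot10^{-14}\kappa .$$
*For all angles, amplitudes and noise vectors in (1), the algorithm stops after at most $1+5\kappa^{-1}\log(1+\|y\|_2/\epsilon)$ iterations, and*
$$\frac{\|(\hat x-x)_{\mathbb V}\|_2}{\sqrt N}\le\frac{101}{\sqrt\kappa}\cdot\frac{\epsilon}{\sqrt P}. \tag{14}$$
*The same holds for every $x$ with $\operatorname{rank}\mathcal H(x)\le K$, including sums of damped exponentials.*

*Proof.* By Proposition 1 and (3), Theorem 1 applies to $X=\mathcal H(x)$, and $\|Y\|_M/\eta\le\|y\|_2/\epsilon$.

Fix $n\in\mathbb V$. At most $2.02\kappa L\le0.404\,t_n$ entries of the $n$th antidiagonal lie outside $\mathbb G\times\mathbb G$. At least $t_n/2$ entries have a real-part error at least as large in modulus as that of the median. Hence at least $t_n/11$ such entries lie inside $\mathbb G\times\mathbb G$. The same is true of the imaginary parts. Summing over $n$,
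$$5\kappa L\sum_{n\in\mathbb V}|\hat x_n-x_n|^2\le\sum_{n\in\mathbb V}t_n|\hat x_n-x_n|^2\le11\cdot68^2\,\frac{NL}{P}\epsilon^2,$$
which implies (14). ∎

For noiseless data, $\epsilon$ can be any positive target accuracy, and the number of iterations grows only as $\log(1/\epsilon)$.

**Remark 1 (Wider main lobes).** Suppose that $|H_{\mathbb D}(2k/N)|\le\mu P$ is known only for $b<k<N-b$, where $b\ge1$. Redefine $L=\lfloor N/(8\pi b(b+1))\rfloor$ and assume $L\ge1$. The real sequence
$$p_n=\frac1P\sum_{|k|\le b}H_{\mathbb D}(2k/N)e^{-j2\pi kn/N}$$
has mean one, so $p_{n_0}\ge1$ for some $n_0$. Use the positions $n=n_0\pm(i+l)$, with a sign that keeps them in $\mathbb U_N$.

Since $z^iz^l-1=(z^i-1)z^l+(z^l-1)$, the matrix $(p_n/p_{n_0}-1)_{i,l}$ has Schur multiplier norm at most $4\pi b(b+1)L/N\le1/2$. A geometric series shows that $(1/p_n)_{i,l}$ has multiplier norm at most two. The nonnegative mask $M_{il}=N\mathbf 1_{\mathbb D}(n)/(Pp_n)$ therefore has entries at most $2N/P$, and $g\le2\mu N$. The proof of Theorem 2 then interpolates the central part of these $2L-1$ positions when $\mu K\le c\kappa/b^2$, with root-mean-square error at most $Cb\epsilon/\sqrt{\kappa P}$.

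**Remark 2 (Planar arrays).** For $\mathbb D\subset\mathbb U_N^2$, take the maximum in (2) over the nonzero two-dimensional DFT frequencies, and index rows and columns by $\mathbb U_L^2$. Then $g\le\mu N^2\le4\mu L^2$. If $\mu K\le2.5\cdot10^{-14}\kappa$, the same proof gives (14), with $N^2$ in place of $N$, on the set $\{n:t_{n_1}t_{n_2}\ge5\kappa L^2\}$.

## 5. Upper bounds on angular error

Fix $\kappa=1/100$. Theorem 2 turns the measurements into data from a filled ULA covering about 95% of the aperture, with root-mean-square noise increased by at most a constant factor. Every ULA guarantee for $\ell_2$-bounded noise therefore transfers to the sparse array, including guarantees for clustered sources.

We work out the separated case. Following [1], define the SNR as $\rho=\min_k|\alpha_k|^2/\epsilon^2$, and measure distances between spatial frequencies modulo 2.

Let $\hat H$ be the $L'\times L'$ Hankel matrix of $\hat x_{\mathbb V}$, where $L'=\lceil|\mathbb V|/2\rceil$. Let $\hat\Pi$ project onto its $K$ leading left singular vectors. With $a(\omega)=(e^{j\pi i\omega})_{i\in\mathbb U_{L'}}$, the MUSIC null spectrum is
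$$\hat J(\omega)=\|(I-\hat\Pi)a(\omega)\|_2/\sqrt{L'}.$$

**Theorem 3.** *There are absolute constants $c,C,C_1$ with the following property. Suppose that $\mu K\le c$, that $\rho\ge C/P$, and that the $\omega_k$ are separated by at least $48/N$. Then the set $\{\omega:\hat J(\omega)\le C_1/\sqrt{P\rho}\}$ contains every $\omega_k$. Each of its points is at distance*
$$\Delta\le\frac{C}{N\sqrt{P\rho}}$$
*from some $\omega_k$.*

*Proof.* We use Moitra's bound [16]: a steering matrix with $m$ consecutive rows and frequencies separated by $\Delta_0$ has squared smallest singular value at least $m-1-2/\Delta_0$. Since $\mu\ge1/N$, a small $c$ forces $N$ to be large, and $L'\ge N/3$.

*Subspace error.* Let $H$ and $\Pi$ be the counterparts of $\hat H$ and $\hat\Pi$ built from $x$. The Vandermonde decomposition and Moitra's bound give $\sigma_K(H)\ge\min_k|\alpha_k|L'/2$. By (14), $\|\hat H-H\|_2\le1010N\epsilon/\sqrt P$. Also,
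$$\|(I-\hat\Pi)H\|_2\le\sigma_{K+1}(\hat H)+\|\hat H-H\|_2\le2\|\hat H-H\|_2 .$$
Both projectors have rank $K$, so
$$\|\hat\Pi-\Pi\|_2=\|(I-\hat\Pi)\Pi\|_2\le C_1/\sqrt{P\rho}.$$
The exact null spectrum $J$ thus differs from $\hat J$ by at most $C_1/\sqrt{P\rho}$. It vanishes at each $\omega_k$, which proves the first claim.

*Growth of the null spectrum.* Let $\omega_1$ be the source nearest to $\omega$, at distance $\Delta>0$. Write
$$u=(I-\Pi)a(\omega)=a(\omega)-\sum_kb_ka(\omega_k),\qquad \tau=\min(\lfloor L'/2\rfloor,\lfloor1/\Delta\rfloor).$$
The sequence $u_{i+\tau}-e^{j\pi\tau\omega_1}u_i$ has at least $N/6$ entries and norm at most $2\|u\|_2$. It contains only the frequencies $\omega,\omega_2,\dots,\omega_K$, which are separated by at least $24/N$. Its coefficient at $\omega$ has modulus $2\sin(\pi\tau\Delta/2)\ge2\tau\Delta$.

Moitra's bound now gives $J(\omega)\ge c'\min(1,N\Delta)$ for an absolute $c'>0$. On the stated set, $J(\omega)\le2C_1/\sqrt{P\rho}$. The second claim follows for large enough $C$. ∎

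Classical constructions make these bounds explicit. Let $q$ be a prime power.

- **Singer difference sets** [17] have $P=q+1$, $N=q^2+q+1$ and $\mu=\sqrt q/(q+1)$. They interpolate any $K\le c\sqrt P$ sources. Under the separation and SNR conditions of Theorem 3, $\Delta=O(P^{-2})$, the rate obtained in [1] for one source and a nested array.
- **Bose–Chowla sets** give larger apertures. Let $\xi$ generate the multiplicative group of $\mathbb F_{q^m}$, $m\ge2$, and take $\mathbb D=\{\log_\xi(\xi+s):s\in\mathbb F_q\}$. Then $P=q$ and $N=P^m-1$. Katz [18] proved that $|\sum_s\chi(\xi+s)|\le(m-1)\sqrt q$ for every nontrivial multiplicative character $\chi$, so $\mu\le(m-1)/\sqrt P$. These arrays interpolate any $K\le c\sqrt P/m$ sources, and under the conditions of Theorem 3, $\Delta=O(P^{-m})$.

The nested array itself has a side lobe near $1/2$ and is not covered by Theorem 2.

## 6. Tightness of the bounds

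The dependence on the noise cannot be improved. A source of amplitude $\epsilon/\sqrt P$ can be cancelled by admissible noise, so (14) has the optimal order for fixed $\kappa$. Moving the weakest source by $1/(\pi N\sqrt{P\rho})$ changes the data by at most $\epsilon$, so the rate in Theorem 3 is also optimal. The next result concerns the number of sources and the choice of algorithm.

**Proposition 3.** *Let $K\ge2$.*

*(i) If $2K-1$ divides $N$, there is an array with $\mu=1/(2K-2)$ on which two different scenes of at most $K$ sources produce identical noiseless data.*

*(ii) Let $N$ be odd, $1\le m<N/2$ and $\mathbb D=\{m,\dots,N-1\}$, so that $\mu\le2m/N$. If $(K-1)\sqrt{m/N}>\log(2N^2)$, then some signal $x$ with at most $K$ sources does not minimize $\|\mathcal H(z)\|_*$ subject to $z_{\mathbb D}=x_{\mathbb D}$.*

*Proof.* (i) Put $q=2K-1$, and remove the multiples of $q$ from $\mathbb U_N$. At the nonzero DFT frequencies, $|H_{\mathbb D}|$ is either $0$ or $N/q$, so $\mu=1/(q-1)$. The sum $\sum_{k=0}^{q-1}e^{j2\pi kn/q}$ vanishes on $\mathbb D$. Its first $K$ terms and the negative of its other $K-1$ terms are the two scenes.

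(ii) Let $T_{K-1}$ be the Chebyshev polynomial, and put
$$p_n=T_{K-1}\left(1+\frac{2(m-n)}{N-1-m}\right).$$
Then $|p_n|\le1$ on $\mathbb D$, whereas
$$p_0\ge\tfrac12\big(1+2\sqrt{m/N}\big)^{K-1}\ge\tfrac12e^{(K-1)\sqrt{m/N}}. \tag{15}$$
Thus $\|\mathcal H(p)\|_*\ge p_0>N^2$. Setting the unobserved entries to zero gives a feasible vector with nuclear norm at most $L^2\le N^2$. By taking divided differences in frequency, $p$ is a limit of signals with at most $K$ sources. The strict inequality persists for signals sufficiently close to $p$. ∎

Part (i) shows that no estimator admits a guarantee in terms of $\mu$ beyond order $1/\mu$. The obstruction also occurs for sparse arrays. Every subarray inherits the ambiguity, and for large $N$, Hoeffding's inequality shows that a random subarray of $CK^2\log N$ sensors has $\mu\le2/K$ with high probability. This is a worst-case statement, and particular arrays may support more sources.

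Part (ii) shows that the standard relaxation can fail at $K$ of order $\mu^{-1/2}\log N$. Its proof also explains the restriction to $\mathbb V$. Take $m\approx cN/K$ and $N$ polynomial in $K$. The hypothesis of Theorem 2 then holds for small enough $c$, yet by (15) every estimator amplifies noise exponentially in $\sqrt K$ at the end of the aperture.

## 7. Conclusions

A side lobe level $\mu$ certifies stable interpolation, over the central aperture, of every scene with at most $c/\mu$ sources. A logarithmic number of convex programs attains this guarantee, and no estimator improves its order over all arrays. This extends the single-source principle of [1] to arbitrary complex amplitudes and source spacings. Rank minimization works for $K\le1/(64\mu)$, while the constant proved for the algorithm is far smaller. Narrowing that gap and evaluating the algorithm numerically remain open.
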